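# Non-interacting fermions near rough hard walls: extreme values and harmonic measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider non-interacting fermions with Fermi wave vector $k$ in a bounded hard box of dimension $d\ge2$, at zero temperature or in the grand-canonical ensemble at a temperature proportional to $k^2$. We study the distance $d_{\min}$ from the wall to the closest fermion. For non-tangentially accessible (NTA) boxes, which include Lipschitz domains and snowflakes, we express $\ln{\rm Prob}(d_{\min}\ge\epsilon)$ through the harmonic measure of the wall, up to constant factors, for all $\epsilon$ below a small multiple of $1/k$. The Weibull law of index 3, known for the sphere, holds for every Lipschitz wall. It fails for every NTA wall that is uniformly non-convex at all scales. The proof shows that the harmonic measure of such a wall has correlation dimension $D_2<d-1$, in every dimension. For non-lattice self-similar NTA walls of dimension $d_f>d-1$ we obtain a Weibull law of index $\theta=4-d+D_2\in(2,3)$ on the scale $k^{-1-d_f/\theta}$. Finally, when the wall is a planar Brownian path we compute the exponents exactly: $35/12$ replaces 3, and $d_{\min}=k^{-59/35+o(1)}$ in probability.

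## 1. Introduction and main results

### 1.1 General introduction and motivations

Cold Fermi gases can be held in flat traps with steep walls, and quantum gas microscopes resolve individual atoms [3]. Without interactions the positions of the atoms form a determinantal point process. The outermost particle is then one of the few extremes of a strongly correlated system that can be analysed exactly. In a smooth trap it follows the Tracy–Widom law in $d=1$, and a Gumbel law in spherically symmetric traps with $d>1$ [4].

Lacroix-A-Chez-Toine, Le Doussal, Majumdar and Schehr [1, 2] found that a hard wall produces a different universality class. Near a smooth wall the correlation kernel is given by the method of images, and the density at a distance $\delta\ll1/k$ is proportional to $k^{d+2}\delta^2$. In a spherical box with $d\ge2$ they obtained the Weibull law

$$
{\rm Prob}(d_{\min}\ge\epsilon)\approx\exp\left(-{\rm const}\cdot k^{d+2}\epsilon^3\right).\tag{1}
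$$

They also showed that the density vanishes with another power at the apex of a wedge. Their paper [1] ends by asking for the extreme value statistics in non-smooth potentials. Later work has treated the Wigner function at a hard wall and the probability of spherical holes [5].

The natural question is how far (1) extends, and what replaces it. The scale $k^{-(d+2)/3}$ in (1) is much smaller than the wavelength $1/k$. The closest fermion therefore probes the wall over a diverging range of scales. This range is seen neither by the scaling limit of the kernel nor by the two-term Weyl formulas known for Lipschitz domains [6].

We show that the relevant quantity is the second moment of harmonic measure. This moment is known to govern the impedance of rough electrodes [7]. Here it leads to new edge universality classes.

### 1.2 Main results

Let $D\subset\mathbb R^d$ be bounded and open, with $d\ge2$, and put $\delta(x)={\rm dist}(x,D^c)$. Sets such as $\{\delta<\epsilon\}$ are understood as subsets of $D$. We set $\hbar^2/2m=1$, so that the one-particle Hamiltonian $H$ is the Dirichlet Laplacian $-\Delta$ in $D$. The correlation kernel is $K=n(H/k^2)$, where

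$$
n(x)=\mathbf 1_{[0,1]}(x)\quad(T=0),\qquad n(x)=\frac{\zeta}{\zeta+e^{bx}}\quad(T>0).
$$

At $T>0$ the ensemble is grand-canonical, with the fugacity $\zeta$ and $b=k^2/T$ fixed. We write

$$
Q_k(\epsilon)={\rm Prob}(d_{\min}\ge\epsilon),\qquad I(\alpha)=\frac1{\Gamma(\alpha)}\int_0^\infty n(x)\,x^{\alpha-1}dx .
$$

Thus $I(\alpha)=1/\Gamma(\alpha+1)$ at $T=0$, and $I(\alpha)=-b^{-\alpha}{\rm Li}_\alpha(-\zeta)$ at $T>0$. Positive constants $c,C$ may depend on the box and on $n$. We write $f\asymp g$ for $cg\le f\le Cg$, and $f\sim g$ for $f/g\to1$.

#### 1.2.1 General boxes

A bounded connected open set $D$ is *NTA* [8] if there are constants $A$ and $r_0$ with two properties.

- Any $x,x'\in D$ are joined by a curve of length at most $A|x-x'|$, along which $\delta$ is at least $1/A$ times the arc length to the nearer endpoint.
- For $\xi\in\partial D$ and $r\le r_0$, the set $B(\xi,r)\setminus D$ contains a ball of radius $r/A$.

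Lipschitz domains are NTA, and so are planar domains bounded by a quasicircle, such as the Koch snowflake.

Let $\omega$ be the harmonic measure seen from a fixed point of $D$, and write $\omega(\xi,r)=\omega(B(\xi,r))$. Let $\mathcal N_\epsilon$ be any maximal $\epsilon$-separated subset of $\partial D$.

**Theorem 1.** *Let $D$ be NTA. There are $c_0,k_0>0$ such that, for $k\ge k_0$ and $0<\epsilon\le c_0/k$,*

$$
-\ln Q_k(\epsilon)\asymp(k\epsilon)^{4-d}\sum_{\xi\in\mathcal N_\epsilon}\left(\frac{\omega(\xi,\epsilon)}{\omega(\xi,1/k)}\right)^2.\tag{2}
$$

*If $\delta(x)=\epsilon$ and $\xi$ is a wall point nearest to $x$, the density is*

$$
K(x,x)\asymp k^d(k\epsilon)^{4-2d}\left(\frac{\omega(\xi,\epsilon)}{\omega(\xi,1/k)}\right)^2.\tag{3}
$$

Formula (3) contains both the quadratic law at a smooth wall and the wedge exponent of [2].

#### 1.2.2 Lipschitz walls and rough walls

**Theorem 2.** *Let $D$ be a bounded Lipschitz domain with surface area $|\partial D|$. As $k\to\infty$ and $k\epsilon\to0$,*

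$$
-\ln Q_k(\epsilon)\sim\frac{|\partial D|\;I(1+d/2)}{3(4\pi)^{d/2}}\;k^{d+2}\epsilon^3 .
$$

So (1) survives even a dense set of corners.

We call the wall *rough* if there is $c>0$ such that every small ball $B(\xi,r)$ with $\xi\in\partial D$ contains two points $x,x'$ with

$$
\delta(x),\ \delta(x')\ge cr,\qquad[x,x']\not\subset D.\tag{4}
$$

In words, the box is uniformly non-convex at all places and scales.

**Theorem 3.** *Let $D$ be NTA. There is $\eta>0$ such that, for $k\ge k_0$ and $0<\epsilon\le r\le c_0/k$,*

$$
c\left(\frac\epsilon r\right)^{3}\le\frac{\ln Q_k(\epsilon)}{\ln Q_k(r)}\le C\left(\frac\epsilon r\right)^{2+\eta}.\tag{5}
$$

*If the wall is rough, the exponent 3 can be replaced by $3-\eta$. In that case, for small $\epsilon$,*

$$
\sum_{\xi\in\mathcal N_\epsilon}\omega(\xi,\epsilon)^2\ge c\,\epsilon^{d-1-\eta}.\tag{6}
$$

By (2), $-\ln Q_k(c_0/k)\asymp\#\mathcal N_{c_0/k}\ge ck^{d-1}$. Hence $d_{\min}=O(k^{-(d+2)/3})$ in probability for every NTA box, and no such wall repels the gas to a larger order than a smooth one. At a rough NTA wall $d_{\min}$ is smaller by a power of $k$. Moreover no rescaling of it converges to a Weibull law of index 3, since (5) would then give $s^3\ge cs^{3-\eta}$ for all $s<1$.

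Inequality (6) says that the correlation dimension of harmonic measure is below $d-1$. In the plane this fits Makarov's theory, where harmonic measure has dimension one [9]. For $d\ge3$, Wolff's snowflakes show that its dimension can exceed $d-1$ [10]. Dimension drop results such as [11] compare it with the dimension of the wall instead. We are not aware of an earlier proof of (6) for $d\ge3$. The upper bound in (5) is a boundary decay estimate of the kind proved by Davies [12].

#### 1.2.3 Self-similar walls

A similarity $S$ of ratio $r_S$ *copies* a Borel set $X\subset D$ if $\delta(Sx)=r_S\,\delta(x)$ on $X$, and $S(O\cap D)=S(O)\cap D$ for some open $O\supset\overline X$. An NTA box is *self-similar* if there are finitely many nonempty Borel sets $X_a\subset D$ with the following properties.

- Each $X_a$ is the union, disjoint up to null sets, of a set $T_a$ at positive distance from the wall and of finitely many copies $S_eX_{a'}$ with ratios $r_e<1$. The box $D$ has such a decomposition too.
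- The graph with an edge $a\to a'$ for each copy of $X_{a'}$ in $X_a$ is strongly connected.

The box is *non-lattice* if the sums of $\ln r_e$ along the cycles of this graph generate a dense subgroup of $\mathbb R$. Appendix B gives a family of planar snowflakes that are self-similar, and non-lattice except for countably many parameter values.

**Theorem 4.** *Let $D$ be a self-similar NTA box whose wall has box dimension $d_f>d-1$. There is a number $D_2$ with $\sum_{\xi\in\mathcal N_\epsilon}\omega(\xi,\epsilon)^2\asymp\epsilon^{D_2}$. The index $\theta=4-d+D_2$ satisfies $2<\theta<3$, and*

$$
-\ln Q_k(\epsilon)\asymp k^{d_f}(k\epsilon)^\theta\qquad(k\ge k_0,\ \epsilon\le c_0/k).\tag{7}
$$

*If $D$ is non-lattice, there is $A_D>0$, independent of the temperature, such that as $k\to\infty$ and $k\epsilon\to0$,*

$$
-\ln Q_k(\epsilon)\sim A_D\,I\!\left(\frac{d_f+\theta}2\right)k^{d_f}(k\epsilon)^\theta.\tag{8}
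$$

*In that case $k^{1+d_f/\theta}\,d_{\min}$ converges in law to a Weibull variable of index $\theta$.*

The smooth law corresponds formally to $d_f=D_2=d-1$. Transfer operators for harmonic measure go back to Carleson [13], and the renewal method is that of Lalley [14]. We apply it twice, once above and once below the wavelength.

#### 1.2.4 A Brownian wall

For one natural random wall the exponents are explicit. Let $(W_s)_{0\le s\le1}$ be a planar Brownian motion started at 0, and let

$$
D=B\big(0,\,1+\max|W|\big)\setminus W[0,1].
$$

This describes an impenetrable Gaussian polymer lying in the gas. The fermions occupy all components of $D$, and $Q_k$ is computed for a fixed path.

**Theorem 5.** *For the planar Brownian wall and $0<a<24/35$,*

$$
-\ln Q_k(k^{-1-a})=k^{\,2-\frac{35}{12}a+o(1)},
$$

*where $o(1)\to0$ in probability. For $a>24/35$, $Q_k(k^{-1-a})\to1$ in probability. Consequently $\ln d_{\min}/\ln k\to-59/35$ in probability.*

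The number $35/12$ is the Brownian intersection exponent $\xi(2,2)$, determined by Lawler, Schramm and Werner [15]. It agrees with $\theta=2+D_2$ and Duplantier's value $D_2=11/12$ [16].

Section 2 reduces the problem to the heat kernel and proves Theorem 1. Sections 3 to 6 treat Lipschitz, rough, self-similar and Brownian walls in turn. Appendix A contains the renewal lemma, and Appendix B the examples.

## 2. Determinantal structure and the heat kernel

### 2.1 General framework

Let $(\lambda_j,u_j)$ be the eigenvalues and real normalized eigenfunctions of $H$. Let $p_t^U$ be the Dirichlet heat kernel of an open set $U$, and $p_t=p_t^D$. We define

$$
M_k(\epsilon)=\int_{\delta<\epsilon}K(x,x)\,dx,\qquad Z(t,\epsilon)=\int_{\delta<\epsilon}p_t(x,x)\,dx .
$$

We use Hardy's inequality

$$
\int_Du^2/\delta^2\le C\int_D|\nabla u|^2,\qquad u\in H_0^1(D).\tag{9}
$$

It holds when the complement of $D$ has uniformly positive capacity density [17]. This covers NTA boxes, and bounded planar open sets whose complement has finitely many components, none of them a point.

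**Lemma 1.** *Assume (9).*

*(i) If $k\epsilon$ is small, then $M_k(\epsilon)\le-\ln Q_k(\epsilon)\le(1+Ck^2\epsilon^2)M_k(\epsilon)$.*

*(ii) Suppose that $Z(t,\epsilon)\sim A\epsilon^\theta t^{-\alpha}$ as $t\to0$ and $\epsilon^2/t\to0$, with $A,\alpha>0$. Then $-\ln Q_k(\epsilon)\sim A\,I(\alpha)\,\epsilon^\theta k^{2\alpha}$ as $k\to\infty$ and $k\epsilon\to0$.*

*Proof.* Let $\chi$ be the indicator of $\{\delta<\epsilon\}$. Then $Q_k(\epsilon)=\det(1-\chi K\chi)$, and $\chi K\chi\ge0$ has trace $M_k(\epsilon)$. By (9), its norm is at most $C\epsilon^2\sup_\lambda\lambda\,n(\lambda/k^2)\le Ck^2\epsilon^2$. This proves (i).

For (ii), put the mass $\|\chi u_j\|^2/(A\epsilon^\theta k^{2\alpha})$ at each point $\lambda_j/k^2$. The Laplace transform of this measure at $s>0$ is $Z(s/k^2,\epsilon)/(A\epsilon^\theta k^{2\alpha})$, which tends to $s^{-\alpha}$. By the continuity theorem, the measure multiplied by $e^{-sx}$ converges weakly to $e^{-sx}x^{\alpha-1}dx/\Gamma(\alpha)$. For small $s$ the function $n(x)e^{sx}$ is bounded and almost everywhere continuous. Integrating it and using (i) gives the claim. ∎

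### 2.2 A reminder on NTA boxes

Let $D$ be NTA. Let $G$ be the minimum of 1 and the Green function whose pole is the base point of $\omega$. We use two groups of known results.

**Harmonic measure** [8]. The measure $\omega$ is doubling. For $\xi\in\partial D$ and small $r$,

$$
G(x)\le Cr^{2-d}\omega(\xi,r)\quad\text{on }B(\xi,r)\cap D,\tag{10}
$$

and the two sides are comparable when $\delta(x)\ge cr$. Suppose also that two positive harmonic functions in $O\cap D$ vanish on $O\cap\partial D$, with $O$ open. Then their ratio extends to a positive, locally Hölder function on $O\cap\overline D$. This is the boundary Harnack principle.

**Heat kernel** [18]. Let $\phi=u_1>0$, and put

$$
V(x,r)=\int_{B(x,r)\cap D}\phi^2,\qquad q_t(x,y)=\frac{e^{\lambda_1t}\,p_t(x,y)}{\phi(x)\phi(y)} .
$$

Then $V(x,2r)\le CV(x,r)$ for $x\in\overline D$. The semigroup with kernel $q_t$ satisfies the parabolic Harnack inequality up to the wall. In particular $q$ extends continuously to $(0,\infty)\times\overline D\times\overline D$, and

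$$
\frac{c\,e^{-C|x-y|^2/t}}{V(x,\sqrt t)}\le q_t(x,y)\le\frac{C\,e^{-c|x-y|^2/t}}{V(x,\sqrt t)}.\tag{11}
$$

Moreover, for some $\beta>0$ and $|x-y|\le\sqrt t$,

$$
\left|\frac{q_t(x,x)}{q_t(y,y)}-1\right|\le C\left(\frac{|x-y|}{\sqrt t}\right)^\beta.\tag{12}
$$

The Green function is the time integral of $p_t$. So (11) and dominated convergence show that $G/\phi$ is continuous and positive on $\overline D$. Together with (10), this gives

$$
V(\xi,r)\asymp r^{4-d}\omega(\xi,r)^2\qquad(\xi\in\partial D,\ r\text{ small}).\tag{13}
$$

### 2.3 Density and hole probability

*Proof of Theorem 1.* By (11), $p_t(x,x)\asymp\phi(x)^2/V(x,\sqrt t)$ for $t\le1$.

We have $n(x)\le Ce^{-bx}$, where we set $b=1$ at $T=0$. So doubling gives $K(x,x)\le Cp_{1/k^2}(x,x)$. Conversely, $n\ge c\mathbf 1_{[0,1]}$, and $e^{-Lx}\le\mathbf 1_{[0,1]}(x)+e^{1-L}e^{-x}$ for $L\ge1$. For $k^2\ge L$ it follows that

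$$
K(x,x)\ge c\big[p_{L/k^2}(x,x)-e^{1-L}p_{1/k^2}(x,x)\big]\ge c\,\big(cL^{-C}-e^{1-L}\big)\,p_{1/k^2}(x,x).
$$

Fixing $L$ large, we obtain $K(x,x)\asymp p_{1/k^2}(x,x)$. With (10) and (13), this is (3). With Lemma 1, it gives

$$
-\ln Q_k(\epsilon)\asymp Z(k^{-2},\epsilon).\tag{14}
$$

The balls $B(\xi,2\epsilon)$, $\xi\in\mathcal N_\epsilon$, cover $\{\delta<\epsilon\}$ with bounded overlap. This layer also contains each $B(\xi,\epsilon)\cap D$. By doubling, for $\epsilon\le\sqrt t\le1$,

$$
Z(t,\epsilon)\asymp\sum_{\xi\in\mathcal N_\epsilon}\frac{V(\xi,\epsilon)}{V(\xi,\sqrt t)}.\tag{15}
$$

Now (13), (14) and (15) give (2). ∎

Covering $\{\delta<2\epsilon\}$ by the balls $B(\xi,3\epsilon)$ gives, in the same range,

$$
Z(t/2,2\epsilon)\le CZ(t,\epsilon).\tag{16}
$$

## 3. Lipschitz walls

We use Dahlberg's theorem [19]. On a Lipschitz wall, $\omega$ has a density $P$ that is positive almost everywhere. At almost every $\xi$, $\nabla G$ has the non-tangential limit $P(\xi)\nu(\xi)$, where $\nu$ is the inner normal. For some $q>2$, the mean of $P^q$ over any surface ball is at most $C$ times the $q$-th power of the mean of $P$.

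*Proof of Theorem 2.* By Lemma 1, it suffices to prove that

$$
(4\pi t)^{d/2}\,t\,\epsilon^{-3}Z(t,\epsilon)\to|\partial D|/3\qquad(t\to0,\ \epsilon^2/t\to0).\tag{17}
$$

Take a continuous partition of unity near the wall. Let $\varphi$ be one of its members, supported in a chart where $D=\{x_d>f(x')\}$. Write $\xi=(x',f(x'))$ and $x=\xi+\epsilon se_d$. The contribution of $\varphi$ to the left side of (17) is

$$
\int dx'\int_0^Cds\;\varphi(x)\,\mathbf 1_{\delta(x)<\epsilon}\,R,\qquad R=(4\pi t)^{d/2}\,t\,\epsilon^{-2}p_t(x,x).\tag{18}
$$

*Pointwise limit.* For almost every $x'$, the function $f$ is differentiable at $x'$, and $\phi(\xi+ue_d)/u$ has a finite positive limit as $u\downarrow0$. Fix such an $x'$ and fix $s>0$. Then $\delta(x)/\epsilon\to s\nu_d$.

For small fixed $\sigma>0$, put $y=\xi+\sigma\sqrt t\,e_d$. The quantity $(4\pi t)^{d/2}p_t(y,y)$ is the probability that a Brownian bridge stays in $D$. The rescaled box tends to a half-space, so this probability tends to $1-e^{-\sigma^2\nu_d^2}$. By (12),

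$$
\frac{p_t(x,x)}{p_t(y,y)}=\big(1+O(\sigma^\beta)+o(1)\big)\,\frac{\epsilon^2s^2}{\sigma^2t}.
$$

Letting $\sigma\to0$ after the limit, we obtain $R\to(s\nu_d)^2$.

*Uniform integrability.* Put $P_r(\xi)=r^{1-d}\omega(\xi,r)$. By (10), (11) and (13),

$$
R\le C\big(P_\epsilon(\xi)/P_{\sqrt t}(\xi)\big)^2.
$$

Jensen's inequality and the reverse Hölder inequality give

$$
\int_{B(\xi_0,\sqrt t)\cap\partial D}P_\epsilon^q\le C\int_{B(\xi_0,2\sqrt t)\cap\partial D}P^q\le C\,t^{(d-1)/2}\,P_{\sqrt t}(\xi_0)^q .
$$

We divide by $P_{\sqrt t}(\xi_0)^q$, sum over $\xi_0\in\mathcal N_{\sqrt t}$ and use doubling. This shows that the integrand in (18) is bounded in $L^{q/2}$, and $q/2>1$.

By Vitali's theorem, (18) tends to

$$
\int\varphi(\xi)\,\frac{dx'}{3\nu_d}=\frac13\int_{\partial D}\varphi .
$$

Summing over the partition of unity proves (17). ∎

## 4. Rough walls

To prove Theorem 3 we move a Brownian loop rigidly and record when it leaves the box. The resulting quantity is subadditive in the displacement, which gives the exponent 3. At a rough wall a loop can leave the box and then fit in again. This makes the subadditivity strict at every scale.

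Throughout this section $D$ is NTA, $t$ is small and $0<r\le\sqrt t$. We put

$$
Y(r)=r^{-2}Z(t,r).
$$

No constant depends on $t$ or $r$.

### 4.1 Boundary decay and Brownian loops

For a Lipschitz function $\psi$, the eigenvalue equation gives

$$
\|\nabla(\psi u_j)\|^2=\lambda_j\|\psi u_j\|^2+\int|\nabla\psi|^2u_j^2.\tag{19}
$$

**Lemma 2.** *There is $\eta>0$ such that $Y(\epsilon)\le C(\epsilon/r)^\eta\,Y(r)$ for $\epsilon\le r$.*

*Proof.* Apply (9) to $\psi u_j$ with $\psi=\min(1,(2-\delta/r)_+)$, and sum with the weights $e^{-t\lambda_j}$. We use (19), the bound $\lambda e^{-t\lambda}\le t^{-1}e^{-t\lambda/2}$, and (16). This gives

$$
\int_{\delta<r}\frac{p_t(x,x)}{\delta(x)^2}\,dx\le Cr^{-2}Z(t/2,2r)\le CY(r).
$$

By Fubini's theorem, $\mathcal I(r)=\int_0^rY(s)\,ds/s$ is at most half of the left side. Thus $\mathcal I(r)\le CY(r)=Cr\,\mathcal I'(r)$. Integrating gives $\mathcal I(\epsilon)\le(\epsilon/r)^\eta\,\mathcal I(r)$. Finally $Y\le C\mathcal I$ by (16). ∎

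Let $\mathsf m$ be the following measure on loops $\gamma$ of duration $t$. The starting point has the measure $(4\pi t)^{-d/2}dx$, and the loop is a Brownian bridge with generator $\Delta$. This measure is invariant under translations in space and cyclic shifts of time. If $\ell_E$ is the time that $\gamma$ spends in $E$, then

$$
\mathsf m(\gamma\subset U)=\int p_t^U(x,x)\,dx,\qquad\mathsf m[\ell_E;\gamma\subset U]=t\int_Ep_t^U(x,x)\,dx.\tag{20}
$$

Write $D^r=\{\delta>r\}$.

**Lemma 3.** *We have*

$$
\mathsf m(\gamma\subset D,\ \gamma\not\subset D^r)\le CtY(r),\qquad\mathsf m\big[\ell_{\{\delta<r\}}^2;\gamma\subset D\big]\le Ctr^2Z(t,r).\tag{21}
$$

*Proof.* Let $\psi=\min(1,(\delta/r-1)_+)$, and let $H'$ be the Dirichlet Laplacian of $D^r$. Then $\psi u_j\in H_0^1(D^r)$. The inequality $e^{-t\lambda}\ge e^{-t\lambda_j}(1-t(\lambda-\lambda_j))$ and (19) give

$$
\langle\psi u_j,e^{-tH'}\psi u_j\rangle\ge e^{-t\lambda_j}\int(\psi^2-t|\nabla\psi|^2)\,u_j^2 .
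$$

Summing over $j$, we obtain

$$
{\rm Tr}\,e^{-tH'}\ge{\rm Tr}\,e^{-tH}-(1+t/r^2)Z(t,2r).
$$

With (16) and (20), this is the first bound.

For the second bound, let $\chi$ be the indicator of $\{\delta<r\}$. The second moment equals

$$
2t\int_0^{t/2}{\rm Tr}\big(\chi e^{-sH}\chi e^{-(t-s)H}\big)\,ds\le2t\,{\rm Tr}\big(\chi H^{-1}\chi\,e^{-tH/2}\big).
$$

By (9), $\chi H^{-1}\chi\le Cr^2\chi$. We conclude by (16). ∎

### 4.2 Translating a loop

For $h\in\mathbb R^d$, define

$$
F(h)=\mathsf m(\gamma\subset D,\ \gamma+h\not\subset D),\qquad E_h=\{x\in D:\ x+h\notin D\}.
$$

Let $\langle\cdot\rangle_r$ be the average over $|h|<r$, and put $\overline F(r)=\langle F\rangle_r$. For such $h$ we have $E_h\subset\{\delta<r\}$.

Consider a measurable family of open sets $U_h\subset D$. We apply the Cauchy–Schwarz inequality to $\ell_{E_h}$ in the pair of variables $(h,\gamma)$. By (20) and (21),

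$$
\big\langle\mathsf m(\gamma\subset U_h,\ \gamma\text{ meets }E_h)\big\rangle_r\ge\frac{ct}{r^2Z(t,r)}\left\langle\int_{E_h}p_t^{U_h}(x,x)\,dx\right\rangle_r^{2}.\tag{22}
$$

First take $U_h=D$. If $\delta(x)<r/2$, the exterior ball condition shows that $x\in E_h$ for a fixed fraction of the vectors $|h|<r$. The average on the right of (22) is therefore at least $cZ(t,r/2)\ge cZ(t,r)$. Together with the first bound in (21), this yields

$$
\overline F(r)\asymp tY(r).\tag{23}
$$

Now let $\chi_i$ be the indicator of the event $\gamma+ih\subset D$. Checking the cases gives

$$
\chi_0(1-\chi_1)+\chi_1(1-\chi_2)\ge\chi_0(1-\chi_2)+\chi_0\chi_2(1-\chi_1).
$$

From now on $U_h=D\cap(D-2h)$. We integrate this inequality, use translation invariance, and average over $h$:

$$
2\overline F(r)\ge\overline F(2r)+\big\langle\mathsf m(\gamma\subset U_h,\ \gamma\text{ meets }E_h)\big\rangle_r.\tag{24}
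$$

Dropping the last term, iterating, and using (23) and (16), we get $Y(\epsilon)\ge c(\epsilon/r)Y(r)$. With Lemma 2 and (14), this proves (5).

### 4.3 The gain at a rough wall

We need points of $E_h$ that can be reached from the bulk inside $U_h$. The next lemma provides them.

**Lemma 4.** *Suppose that $B(\xi,r)$ contains a pair as in (4). There are constants $\kappa\le1/4$, $\sigma_0$ and $C$, depending only on $A$ and the constant in (4), and points $z\in D$ and $y\in\partial D$ in $B(\xi,Cr)$, such that:*

- *$\kappa r\le\delta(z)\le2\kappa r$;*
- *for each $0<\sigma\le\sigma_0$ there is a vector $h_0$, with $|h_0|\le C\sigma r$, such that $\delta\ge\kappa\sigma^2r$ on both segments $[z,y]+h_0$ and $[z,y]-h_0$.*

*Proof.* Join $x$ to $x'$ by a curve in $B(\xi,Cr)$ on which $\delta\ge4\kappa r$. For a point $v$ of this curve and $0\le s\le1$, put

$$
x_v(s)=x+s(v-x),\qquad\varrho(s)=\kappa r(1+s^2).
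$$

The function $v\mapsto\min_s[\delta(x_v(s))-\varrho(s)]$ is continuous. It is positive at $v=x$ and negative at $v=x'$. Choose $v$ where it vanishes, and let $s_0$ be a minimizer.

Put $z=x_v(s_0)$. Then $\delta(z)=\varrho(s_0)\le2\kappa r$, whereas $\delta\ge4\kappa r$ at $x$ and at $v$. Hence $s_0\in[\sigma_0,1-\sigma_0]$ for a constant $\sigma_0\le1/2$. Let $y=z+\varrho(s_0)\nu$, with $|\nu|=1$, be a wall point nearest to $z$, and set

$$
h_0=\sigma\big(v-x+\varrho'(s_0)\nu\big).
$$

For $0\le u\le\varrho(s_0)$ we have

$$
z+u\nu\pm h_0=x_v(s_0\pm\sigma)+\big(u\pm\sigma\varrho'(s_0)\big)\nu .
$$

Since $2\sigma\varrho'(s_0)\le\varrho(s_0)$, we also have

$$
|u\pm\sigma\varrho'(s_0)|\le\varrho(s_0)\pm\sigma\varrho'(s_0)=\varrho(s_0\pm\sigma)-\kappa\sigma^2r .
$$

The claim follows because $\delta(x_v(s_0\pm\sigma))\ge\varrho(s_0\pm\sigma)$. ∎

*End of the proof of Theorem 3.* Assume that the wall is rough. Apply Lemma 4 at every $\xi\in\mathcal N_r$, with a small $\sigma$ to be fixed below. Put

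$$
w=\kappa\sigma^2r/4,\qquad B_\xi=B(z,\kappa r/4),
$$

and consider vectors $h$ with $|h-h_0|<w$. They satisfy $2|h|\le r':=C\sigma r$. We take $\sigma$ so small that $r'\le\kappa r/8$. Then:

- $U_h$ contains $D^{r'}$, and hence contains $B(z,\kappa r/2)$;
- $U_h$ contains the $3w$-neighbourhood of the segment $[z,y]-h$, which starts inside $B_\xi$;
- $B(y,w)\setminus D$ contains a ball $B'$ of radius $w/A$, and $B'-h\subset E_h\cap U_h$.

Thus any $x\in B'-h$ is joined to any $x'\in B_\xi$ by a Harnack chain in $U_h$. Its number of balls, and their radii in units of $r$, are controlled by $\sigma$. We apply the interior parabolic Harnack inequality in each variable. Since the diagonal of a heat kernel decreases with time and increases with the domain,

$$
p_t^{U_h}(x,x)\ge c_\sigma\,p^{U_h}_{t-r^2/2}(x',x')\ge c_\sigma\,p_t^{D^{r'}}(x',x').
$$

We integrate over $x$, $x'$ and $h$, and sum over $\xi$. The balls $B(\xi,Cr)$ have bounded overlap. With $\mathcal B=\bigcup_\xi B_\xi\subset\{\delta<r\}$, we obtain

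$$
\left\langle\int_{E_h}p_t^{U_h}(x,x)\,dx\right\rangle_r\ge c_\sigma\int_{\mathcal B}p_t^{D^{r'}}(x,x)\,dx.\tag{25}
$$

The set $\mathcal B$ does not depend on $\sigma$. By the doubling of $V$ and (15),

$$
\int_{\mathcal B}p_t(x,x)\,dx\ge c_1Z(t,r),
$$

with $c_1$ independent of $\sigma$. On the other hand, (20), the Cauchy–Schwarz inequality, (21) and Lemma 2 give

$$
\int_{\mathcal B}\big(p_t-p_t^{D^{r'}}\big)(x,x)\,dx=\frac1t\,\mathsf m\big[\ell_{\mathcal B};\gamma\subset D,\ \gamma\not\subset D^{r'}\big]\le C\sqrt{r^2Z(t,r)\,Y(r')}\le C\sigma^{\eta/2}Z(t,r).
$$

Fix $\sigma$ so that $C\sigma^{\eta/2}\le c_1/2$. The right side of (25) is then at least $cZ(t,r)$. By (22) and (23), the last term of (24) is at least $c\overline F(r)$. Hence

$$
\overline F(2r)\le(2-c)\,\overline F(r).
$$

Iterating gives $Y(\epsilon)\ge c(\epsilon/r)^{1-\eta}Y(r)$, after decreasing $\eta$. By (14), this is the improved form of (5). Fixing $k$ and $r$ and using (2) gives (6). ∎

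## 5. Self-similar walls

Choose $\epsilon_0$ so that every map in the definition preserves $D$ on the $\epsilon_0$-neighbourhood of the set it copies. The maps are contractions, so every allowed composition $S_w$ has the same property. We write $r_w$ for its ratio, and $\mathcal X$ for the disjoint union of the sets $\overline{X_a}$.

### 5.1 Scales below the wavelength

By the boundary Harnack principle, $G\circ S_e/G$ extends to a positive Hölder function on $\overline{X_{a'}}$. On $C(\mathcal X)$ we define

$$
\mathcal L_sf(x)=\sum_er_e^{\,d-s}\left(\frac{G(S_ex)}{G(x)}\right)^2f(S_ex),
$$

where the sum runs over the maps that apply to $x$.

By Lemma 5 in Appendix A, this operator has a leading eigenvalue $\lim_m\|\mathcal L_s^m1\|^{1/m}$. It is continuous and strictly increasing in $s$, with range $(0,\infty)$. Let $\theta$ be the value of $s$ at which it equals 1. Let $g_w$ be the product of the weights of $\mathcal L_\theta$ along $w$.

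Up to null sets, the images $S_wT_{a'}$ tile $X_a$. Therefore

$$
\sum_m\sum_{a'}\int_{T_{a'}}G^2\,\mathcal L_0^m1=\sum_a\int_{X_a}G^2<\infty,
$$

which shows that $\theta>0$.

Let $f\ge0$ be continuous on $\overline{X_a}$ and zero on the rest of $\mathcal X$. Put $\psi(v)=e^{-\theta v}\mathbf 1_{v>0}$. The same tiling gives

$$
\epsilon^{-\theta}\int_{X_a\cap\{\delta<\epsilon\}}fG^2=\sum_{a'}\int_{T_{a'}}\frac{G(x)^2}{\delta(x)^\theta}\sum_wg_w(x)\,f(S_wx)\,\psi\!\left(\ln\frac1{r_w}-\ln\frac{\delta(x)}\epsilon\right)dx.\tag{26}
$$

By Lemma 5, when $f>0$ on $\overline{X_a}$ this stays between two positive constants as $\epsilon\to0$. In the non-lattice case it converges.

We take $f(x)=p_\tau(x,x)/G(x)^2$, which is positive and jointly continuous on $(0,\infty)\times\overline D$. Let $Z_a(\tau,\epsilon)$ be the integral of $p_\tau(x,x)$ over $X_a\cap\{\delta<\epsilon\}$. Uniformly for $\tau$ in compact subsets of $(0,\infty)$, we obtain, as $\epsilon\to0$,

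$$
Z_a(\tau,\epsilon)\asymp\epsilon^\theta,\qquad\text{and in the non-lattice case}\quad\epsilon^{-\theta}Z_a(\tau,\epsilon)\to z_a(\tau).\tag{27}
$$

The function $z_a$ is continuous and positive.

### 5.2 Locality of the heat kernel

We need a locality estimate whose relative error is uniform up to the wall. Let $t\le1$, $m\ge1$ and $B=B(x,m\sqrt t)$. We apply the strong Markov property at the exit time from $B$, and use that $\phi$ is superharmonic. Together with (11) and doubling, this gives

$$
0\le p_t(x,x)-p_t^{D\cap B}(x,x)\le\phi(x)^2\sup_{s\le t,\ y\in D\cap\partial B}q_s(x,y)\le Ce^{-cm^2}p_t(x,x).
$$

Let $S$ be an allowed composition that copies $X_a$. For $x\in X_a$, the heat kernel of $D\cap B(x,\epsilon_0)$ scales exactly under $S$. Hence, for small $\tau$ and uniformly in $S$ and $x$,

$$
r_S^d\,p_{r_S^2\tau}(Sx,Sx)=\big(1+O(e^{-c/\tau})\big)\,p_\tau(x,x).\tag{28}
$$

### 5.3 Scales above the wavelength

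*Proof of Theorem 4.* Fix a large $L$. Decompose $D$ repeatedly, and stop at each copy $SX_{a(S)}$ as soon as $r_S\le L\sqrt t$. We call the resulting copies cells. They tile a set that contains $\{\delta<cL\sqrt t\}$, and $L^{-2}\le t/r_S^2\le CL^{-2}$. By (28), for $\epsilon\le c\sqrt t$,

$$
Z(t,\epsilon)=\big(1+O(e^{-cL^2})\big)\sum_{\rm cells}Z_{a(S)}\big(t/r_S^2,\ \epsilon/r_S\big).\tag{29}
$$

Let $s_0$ be the exponent at which the matrix $\big(\sum_{e:a\to a'}r_e^{s_0}\big)$ has spectral radius 1, and let $(m_a)$ be its positive right eigenvector. The sum of $r_S^{s_0}m_{a(S)}$ does not change under subdivision. So there are $\asymp t^{-s_0/2}$ cells, and (27) and (29) give

$$
Z(t,\epsilon)\asymp t^{-s_0/2}\,(\epsilon/\sqrt t)^\theta.\tag{30}
$$

We compare this with (15). Taking $\epsilon\asymp\sqrt t$ gives $\#\mathcal N_\epsilon\asymp\epsilon^{-s_0}$, so $s_0=d_f$. Taking $t$ fixed gives $\sum_\xi\omega(\xi,\epsilon)^2\asymp\epsilon^{\theta+d-4}$. This identifies $D_2$, and (7) follows from (14) and (16).

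*The limit law.* Assume that $D$ is non-lattice, and put $\alpha=(d_f+\theta)/2$. By (27), as $\epsilon^2/t\to0$ the sum in (29), multiplied by $t^\alpha\epsilon^{-\theta}$, is asymptotic to

$$
\sum_{\rm cells}r_S^{d_f}\,(t/r_S^2)^\alpha\,z_{a(S)}(t/r_S^2).\tag{31}
$$

Write $S=S_0S_wS_e$, where $S_0$ comes from the decomposition of $D$ and $S_e$ is the last map. The stopping rule reads

$$
r_{S_0}r_wr_e\le L\sqrt t<r_{S_0}r_w.
$$

For fixed $S_0$ and $e$, the sum over $w$ is of the form treated in Lemma 5. The weights are the constants $r_e^{d_f}$, the function $\psi$ is piecewise continuous with compact support, and $u=-\ln\sqrt t$. So (31) converges as $t\to0$.

It follows that the upper and lower limits of $t^\alpha\epsilon^{-\theta}Z(t,\epsilon)$ have ratio $1+O(e^{-cL^2})$. Since $L$ is arbitrary, the limit $A_D$ exists. It is finite and positive by (30). Lemma 1 now gives (8).

*The bounds on $\theta$.* Since $d_f>d-1$, the box is not convex. The construction of Lemma 4, applied to one pair with $[x,x']\not\subset D$, gives $y\in\partial D$ and arbitrarily small $h$ with $y\pm h\in D$. Pulling back by one of the maps $S_0$, we find such a triple in the $\epsilon_0$-neighbourhood of some $X_a$.

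By strong connectivity, every small ball $B(\xi,r)$ contains a copy of this neighbourhood with ratio at least $cr$. The images of the triple show that the wall is rough. Comparing (7) with Theorem 3 gives $2+\eta\le\theta\le3-\eta$. ∎

## 6. The Brownian wall

In this section $d=2$, $\theta=35/12$, $\epsilon=k^{-1-a}$ with $a>0$, and $L=\ln k$. A quantity is *negligible* if it is $O(k^{-m})$ for every $m$. Hardy's inequality (9) holds with a random constant, so Lemma 1(i) applies.

We use three published results.

- Start two Brownian motions at 0 and two at $(1,0)$, all independent, and stop them when they leave $B(0,R)$. The probability $f(R)$ that the first pair does not meet the second pair is $R^{-35/12+o(1)}$ [15].
- Almost surely, $W$ spends at most a time $\epsilon^{2-o(1)}$ in any disc of radius $\epsilon$ [20].
- A planar Brownian motion started at distance 2 from the origin avoids the unit disc up to time $s$ with probability $\sim2\ln2/\ln s$ [21].

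### 6.1 Reduction to escape probabilities

Let $\pi_r(x)$ be the probability that a Brownian motion from $x$ travels a distance $r$ before leaving $D$. We set $\pi_r=0$ outside $D$. Put

$$
J(r)=\int_{\delta<\epsilon}\pi_r(x)^2\,dx,\qquad r_-=\frac1{kL},\qquad r_+=\frac{L^2}k .
$$

We claim that, up to negligible terms,

$$
c\,r_+^{-2}J(r_+)\le M_k(\epsilon)\le Ck^2J(r_-).\tag{32}
$$

For the upper bound take $s=b/(3k^2)$. Then

$$
K(x,x)\le Cp_{3s}(x,x)\le Ck^2\Big(\int p_s(x,y)\,dy\Big)^2.
$$

A path that survives for a time $s$ either travels a distance $r_-$ or stays in $B(x,r_-)$. The second event has probability $O(e^{-cL^2})$.

For the lower bound take $s=L^2/k^2$. The spectral expansion gives $p_{2s}(x,x)\le CK(x,x)+e^{-L^2}p_s(x,x)$. The Cauchy–Schwarz inequality gives

$$
p_{2s}(x,x)\ge c\,r_+^{-2}\Big(\int_{B(x,r_+)}p_s(x,y)\,dy\Big)^2.
$$

The last integral is at least $\pi_{r_+}(x)-Ce^{-cL^2}$, where the error bounds the probability of travelling $r_+$ before time $s$. This proves (32).

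Theorem 5 now follows from two estimates in probability, for $r=r_\pm$:

$$
J(r)\le k^{o(1)}\big(k^{-a\theta}+k^{-2-a}\big),\qquad\qquad J(r)\ge k^{-a\theta-o(1)}\quad\text{if }a\theta<2.\tag{33}
$$

### 6.2 Upper bound

Within distance $\epsilon$ of the outer circle we have $\pi_r\le C\epsilon/r$. This region contributes $O(\epsilon^3/r^2)$, which is smaller than $k^{-a\theta}$.

If $x$ is within distance $\epsilon$ of the path, Lévy's modulus of continuity shows that $W$ spends at least a time $\epsilon^{2+o(1)}$ in $B(x,2\epsilon)$. So the rest of $J(r)$ is at most

$$
\epsilon^{-2-o(1)}\int_0^1ds\int_{|y|<2\epsilon}\pi_r(W_s+y)^2\,dy .
$$

Seen from $W_s$, the past and the future of the path are independent Brownian motions. For $r^2L^2\le s\le1-r^2L^2$, both leave $B(W_s,r/2)$ except with negligible probability. The square $\pi_r^2$ is the probability that two independent test paths both escape. Hence, up to a negligible term,

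$$
\mathbb E\,\pi_r(W_s+y)^2\le f\big(r/(4\epsilon)\big)=k^{-a\theta+o(1)} .
$$

For the remaining values of $s$, Beurling's estimate gives $\pi_r^2\le C\epsilon/r$. They contribute at most $k^{-2-a+o(1)}$. Markov's inequality proves the first half of (33).

### 6.3 Lower bound

Put $\ell=r^2L^2$ and $v=(2\sqrt\ell,0)$. Choose $N\asymp1/\ell$ consecutive intervals $I_i=[s_i,s_{i+1}]$ of length $\ell$ in $[1/3,2/3]$. Define the discs

$$
B_i^-=B(W_{s_i}+v,\sqrt\ell),\qquad B_i^+=B(W_{s_{i+1}}-v,\sqrt\ell).
$$

Let $\mathcal E_i$ be the event that $W[0,s_i]$ avoids $B_i^-$ and $W[s_{i+1},1]$ avoids $B_i^+$. Let $\pi_r^{(i)}$ be the escape probability when $W(I_i)$ is the only obstacle, and set

$$
X_i=\int_{I_i}ds\;\mathbf 1\{B(W_s,2r)\subset B_i^-\cap B_i^+\}\int_{|y|<\epsilon}\pi_r^{(i)}(W_s+y)^2\,dy .
$$

The variable $X_i$ depends only on the increments of $W$ inside $I_i$, and $\mathcal E_i$ only on those outside. Also $X_i\le C\ell\epsilon^2$.

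On $\mathcal E_i$ we may replace $\pi_r^{(i)}$ by $\pi_r$ in $X_i$. The bound on occupation times then gives

$$
\Sigma:=\sum_i\mathbf 1_{\mathcal E_i}X_i\le\epsilon^{2-o(1)}J(r).\tag{34}
$$

*First moment.* Take $s$ in the middle third of $I_i$, and $\epsilon/2<|y|<\epsilon$. Stop the past, the future and two test paths when they leave $B(W_s,3r)$. The two pairs are disjoint with probability at least $f(6r/\epsilon)=k^{-a\theta+o(1)}$. Except with negligible probability, the past and the future leave this disc within a time $\ell/12$.

Each of them can then be continued as follows. With probability at least $cr/\sqrt\ell=c/L$, it stays for a time $\ell/12$ in a half-plane that misses $B(W_s,2r)$, and ends at a distance between $\sqrt\ell$ and $2\sqrt\ell$ from $W_s$. With probability at least $c$, it then avoids $B(W_s,\sqrt\ell/2)$ until the end of $I_i$. We also require that it ends within $\sqrt\ell/2$ of $W_s-v$ (for the past) or of $W_s+v$ (for the future), which only changes $c$.

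On these events the indicator in $X_i$ equals 1 and both test paths escape. Thus

$$
\mathbb EX_i\ge\ell\,\epsilon^2\,k^{-a\theta-o(1)}.\tag{35}
$$

*Concentration.* We truncate in time, as Dvoretzky and Erdős did for the range of the planar walk [22]. Let $\mathcal E_i'\supset\mathcal E_i$ be the same event restricted to times within $L^{-5}$ of $I_i$. Put $\Sigma'=\sum_i\mathbf 1_{\mathcal E_i'}X_i$.

The avoidance asymptotics gives $\mathbb P(\mathcal E_i)\sim\mathbb P(\mathcal E_i')\asymp L^{-2}$, uniformly in $i$. Hence $\mathbb E(\Sigma'-\Sigma)=o(\mathbb E\Sigma')$.

Two terms of $\Sigma'$ are independent when their intervals are more than $2L^{-5}$ apart. For the other pairs we drop the indicators. This gives

$$
\frac{{\rm Var}\,\Sigma'}{(\mathbb E\Sigma')^2}\le CL^4\left(\frac{\ell\epsilon^2}{N\,\mathbb EX_1}+L^{-5}\right)\le k^{a\theta-2+o(1)}+\frac CL .
$$

For $a\theta<2$ this tends to zero. So $\Sigma/\mathbb E\Sigma'\to1$ in probability. By (35), $\mathbb E\Sigma'\ge\epsilon^2k^{-a\theta-o(1)}$. With (34), this proves the second half of (33), and Theorem 5. ∎

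## 7. Conclusion

In an NTA box, the distance from the wall to the closest fermion is governed by the second moment of harmonic measure below the Fermi wavelength. The law found for the sphere holds for all Lipschitz walls and fails for all rough NTA walls. For non-lattice self-similar fractal walls it is replaced by a Weibull law of index strictly between 2 and 3. The temperature enters only through a polylogarithm of order $(d_f+\theta)/2$.

Some questions remain. For lattice walls, including the classical Koch snowflake, we have proved only the two-sided bound (7), and one expects log-periodic corrections to (8). For the Brownian wall we have obtained the exponents but not the limit law. It would also be interesting to treat SLE walls, where Duplantier's spectrum [16] suggests a continuous family of explicit indices.

## Appendix A. The renewal lemma

The following is a version of Lalley's theorem [14]. We prove it by Feller's method [23].

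Let $g_e$ be positive Hölder weights, and let $\mathcal Lf(x)=\sum_eg_e(x)f(S_ex)$ on $C(\mathcal X)$. For a composition $w$, possibly empty, let $g_w$ be the product of the weights along it, and put $v_w=-\ln r_w$.

**Lemma 5.** *The operator $\mathcal L$ has a positive Hölder eigenfunction, with eigenvalue $\lim_m\|\mathcal L^m1\|^{1/m}$. Suppose that this eigenvalue is 1. Let $f\ge0$ be continuous. Let $\psi\ge0$ be either piecewise continuous with compact support, or equal to $e^{-\theta v}\mathbf 1_{v>0}$ with $\theta>0$. Put*

$$
R(x,u)=\sum_wg_w(x)\,f(S_wx)\,\psi(v_w-u).
$$

*(i) $R$ is bounded. If $\psi$ is the exponential and $f>0$ on some $\overline{X_a}$, then $R\ge c$ for $u\ge0$.*

*(ii) In the non-lattice case, $R(x,u)$ converges as $u\to\infty$, uniformly in $x$.*

*Proof.* Let $\beta$ be a Hölder exponent of the weights. For large $B$, the operator $\mathcal L$ preserves the cone of functions $f\ge0$ with $f(x)\le e^{B|x-y|^\beta}f(y)$ on each $\overline{X_a}$. Schauder's theorem gives an eigenfunction in this cone, and strong connectivity makes it positive.

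After conjugating by this eigenfunction we may assume $\sum_eg_e=1$. The weights then define a Markov chain, with a clock that advances by $v_e$ at each step.

(i) The steps $v_e$ lie between two positive constants. So the clock visits any unit interval a bounded number of times, and $R$ is bounded. After the clock first exceeds $u$, the chain reaches $\overline{X_a}$ within a bounded number of steps with probability at least $c$. This gives the lower bound.

(ii) By approximation from above and below, and the bound on visits, it suffices to treat continuous $\psi$ with compact support. The maps are contractions, so $g_w(x)/g_w(y)\le e^{C|x-y|^\beta}$. Hence $R$ is uniformly continuous. It satisfies

$$
R(x,u)=f(x)\psi(-u)+\sum_eg_e(x)\,R(S_ex,u-v_e).\tag{A.1}
$$

Let $R_\infty$ be a locally uniform limit of translates $R(x,u+u_j)$ with $u_j\to\infty$. It solves (A.1) without the first term on the right.

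Fix a cycle $w$, and let $M$ be the supremum of

$$
\Gamma(x,u)=R_\infty(x,u)-R_\infty(x,u-v_w).
$$

To show that $M=0$, we may pass to a further limit of translates and assume that $M$ is attained. The equation propagates the maximum along every step of the chain. So there is a point $(x,u)$ with $\Gamma(S_w^jx,u-jv_w)=M$ for all $j$.

The points $S_w^jx$ tend to the fixed point $x_w$ of $S_w$. Hence $\Gamma(x_w,u-jv_w)\to M$. The partial sums of this sequence telescope and are bounded, so $M=0$. The same argument applies to the infimum.

Thus $R_\infty$ has period $v_w$ for every cycle. By the non-lattice condition it does not depend on $u$. Its maximum and its minimum in $x$ both propagate to $x_w$, so it is constant.

To identify the constant, fix a stationary probability measure $\mathsf p$ of the chain. Integrate (A.1) against $\mathsf p$ and over $u\le u_j$, and let $j\to\infty$. This gives

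$$
R_\infty\int\sum_eg_ev_e\,d\mathsf p=\int f\,d\mathsf p\int\psi(v)\,dv .
$$

The limit is therefore the same along every sequence. ∎

## Appendix B. Self-similar snowflakes

Fix $0<\lambda\le1/3$, and put $\bar\lambda=(1-\lambda)/2$. Start from an equilateral triangle. Replace each side by four sides of relative lengths $\bar\lambda,\lambda,\lambda,\bar\lambda$, the middle two forming an outward equilateral bump, and iterate. The limit curve is a quasicircle, so its interior is NTA. Its dimension solves $2\lambda^{d_f}+2\bar\lambda^{d_f}=1$ and exceeds 1. The value $\lambda=1/3$ gives the Koch snowflake.

Label an end of a side $\mathsf a$ if it lies at an apex. Label it $\mathsf s$ or $\mathsf l$ if it lies at the foot of a bump, on the bump or off it respectively. The label fixes the angle and the length ratio between the side and its neighbour of the same generation. A side of type $(x,y)$ has children of types

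$$
(x,\mathsf l),\qquad(\mathsf s,\mathsf a),\qquad(\mathsf a,\mathsf s),\qquad(\mathsf l,y).
$$

Seven types occur after the initial triangle, and all seven occur among the grandchildren of any side. The arcs over two sides of the same type are similar, together with their two neighbouring arcs.

To a side of length $\ell$ attach the set of points $x\in D$ with $\delta(x)<c\ell$ whose nearest wall point is unique and lies in the half-open arc over that side. Almost every point has a unique nearest wall point. Take one such set for each type as $X_a$, and subdivide through $m\ge2$ generations, with $m$ so large that all ratios are below 1. For small $c$, this gives the decompositions required in Section 1.2.3, with a strongly connected graph.

The types $(\mathsf l,\mathsf l)$ and $(\mathsf s,\mathsf a)$ reproduce themselves with ratios $\bar\lambda^m$ and $\lambda^m$. So the box is non-lattice whenever $\ln\lambda/\ln\bar\lambda$ is irrational, for example when $\lambda=1/4$.
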